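# Sharp tradeoffs between expected error and variance in first-order optimization: the limits of averaging beyond quadratics

Claude

*Autonomous unpublished manuscript*

*Abstract*— **On strongly convex quadratic problems, a moving average of noisy heavy-ball iterates has bounded variance, and its expected error converges linearly. We determine what remains of this guarantee for $m$-strongly convex $L$-smooth functions on $\mathbb{R}^n$, with $m<L$ and the minimizer in a known ball. We allow any algorithm that makes at most $t$ gradient queries with additive noise of level $\sigma$. If the variance is at most $V$, where $tV\to\infty$ and $\log(tV)=o(t)$, then for fixed problem parameters the smallest worst-case expected error is asymptotic to**

$$\frac{c_n}{2}\Big(\frac1m-\frac1L\Big)\frac{\sigma}{\sqrt{t\log(tV)}}.$$

**Here, $c_n=\Theta(n)$ is a constant of band-limited approximation and $c_1=\pi/2$. A non-asymptotic lower bound further shows that linear convergence in expectation, uniformly over this class, requires variance that is doubly exponential in $t$.**

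*Index Terms*— **Averaging, bias–variance tradeoff, convex optimization, lower bounds, noisy gradients.**

## I. Introduction

Momentum speeds up first-order algorithms but makes them more sensitive to gradient noise [2], [3], and averaging is the classical remedy [4]. Samuelson and Jovanović [1] assess an averaged heavy-ball output $z$ through its variance and its *expected error*, or bias, $\|\mathbb{E}z-x^\star\|$. On quadratic problems, a fixed window gives linear convergence of the expected error with bounded variance, whereas the average of the entire history makes both quantities $O(1/t)$. Tail averaging [5] and gradient transport [6] combine a linear rate with $O(1/t)$ variance, again on quadratics.

Less is known for other objectives. Constant-stepsize iterations retain a bias, which extrapolation reduces under additional smoothness [7]. The multilevel estimator of [8] has bias $O(1/\sqrt t)$ at an expected cost of $O(\log t)$ queries, but its worst-case cost is of order $t$. To the best of our knowledge, the optimal tradeoff under a fixed query budget has not been determined.

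In this paper, we find this tradeoff, with its leading constant, in every fixed dimension. Neither guarantee of [1] extends to all smooth strongly convex functions, regardless of the algorithm and the averaging scheme. With bounded variance, the order $1/\sqrt t$ can be improved by a factor of $\sqrt{\log t}$ and no more.

The closest results come from statistics. Reducing bias can force the variance to diverge [9], and general bias–variance inequalities appear in [10]. A *known* band-limited function of a Gaussian mean has an unbiased estimator; see [11], which builds on an idea of Kolmogorov. In our problem, the relevant function is the inverse of an *unknown* gradient map, and the noise law is also unknown. We show that, asymptotically, neither costs anything. Our proofs borrow moment matching [12], bump constructions for functional estimation [13], the Kac–Rice formula [14], the Poisson estimator [15], and a selection rule of Nemirovski and Yudin [16].

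Section II formulates the problem, and Section III states the results. Section IV finds the best linear rate for an analytic example, and Section V discusses limitations. Proofs are given in the appendix.

*Notation:* The norm $\|\cdot\|$ is Euclidean, $\|F\|_\infty:=\sup_{s\in\mathbb{R}^n}\|F(s)\|$, and $\hat k(\omega):=\int k(s)e^{-i\omega^Ts}ds$. We write $a_t\sim b_t$ if $a_t/b_t\to1$.

## II. Motivation and background

Let $\mathcal{F}_m^L$ be the class of $m$-strongly convex functions on $\mathbb{R}^n$ with $L$-Lipschitz gradients, where $0<m<L$ and $\kappa:=L/m$. We minimize $f\in\mathcal{F}_m^L$ whose minimizer satisfies $\|x^\star\|\le R$. An algorithm selects at most $t$ points $x^j$, adaptively and possibly at random, observes

$$y^j=\nabla f(x^j)+\sigma w^j, \tag{1}$$

and returns a point $z$. It knows $t$, $m$, $L$, $R>0$, and $\sigma>0$. Conditionally on the earlier observations and on the random choices made so far, the noise satisfies

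$$\mathbb{E}[w^j]=0,\qquad \mathbb{E}[w^j(w^j)^T]\preceq I. \tag{2}$$

All of our lower bounds use independent $\mathcal{N}(0,I)$ noise. They therefore apply to every function of the iterates of the heavy-ball method

$$x^{j+1}=(1+\beta)x^j-\beta x^{j-1}-\alpha y^j.$$

The unit-covariance disturbance of [1] corresponds to $\sigma=1/\alpha$.

### A. Expected error and variance

Let $\gamma:=\frac12(\frac1m-\frac1L)$ and $\bar\gamma:=\frac12(\frac1m+\frac1L)$. We parameterize the variance budget by $\ell\ge0$,

$$\mathbb{E}\|z-\mathbb{E}z\|^2\;\le\;V:=\frac{\gamma^2\sigma^2}{t}\,e^{\ell}, \tag{3}$$

and define

$$b_t(\ell):=\inf\,\sup\,\|\mathbb{E}z-x^\star\|.$$

The supremum is over all admissible objectives and noise laws. The infimum is over algorithms that satisfy (3) for all of them.

### B. Solution maps

The minimizer of the tilted objective $f(x)-q^Tx$ is $\xi(q):=(\nabla f)^{-1}(q)$, the gradient of the convex conjugate $f^*$. Let $\mathcal{U}$ be the set of $1$-Lipschitz gradient fields $u\colon\mathbb{R}^n\to\mathbb{R}^n$ with $u(0)=0$. By conjugate duality, $f\in\mathcal{F}_m^L$ if and only if $f^*\in\mathcal{F}_{1/L}^{1/m}$. Hence, the solution maps of $\mathcal{F}_m^L$ are exactly the maps

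$$\xi(q)=\xi(0)+\bar\gamma q+\gamma u(q),\qquad u\in\mathcal{U}. \tag{4}$$

They are $1/m$-Lipschitz. The set $\mathcal{U}$ is invariant under the scalings $u\mapsto u(\Omega\,\cdot)/\Omega$ and the shifts

$$T_su:=u(s+\cdot)-u(s).$$

For quadratic $f$, the map $\xi$ is affine and commutes with expectation. Our tradeoff comes from its nonlinearity.

### C. Band-limited approximation

Let $\mathcal{B}$ be the space of continuous maps $F\colon\mathbb{R}^n\to\mathbb{R}^n$ of at most linear growth whose distributional Fourier transform is supported in the closed unit ball. Define

$$c_n:=\sup_{u\in\mathcal{U}}\;\inf_{F\in\mathcal{B}}\;\|u-F\|_\infty. \tag{5}$$

By the Favard–Akhiezer–Krein theorem [17, Ch. V], every $1$-Lipschitz function on $\mathbb{R}$ is uniformly within $\pi/2$ of an entire function of exponential type at most one, and this constant is sharp. Thus, $c_1=\pi/2$.

In general, $c_n\le\pi n$. Indeed, let $\|\psi\|_{L^2}=1$, with $\hat\psi$ proportional to $\prod_j\cos(\pi\sqrt n\,\omega_j)$ on the cube $|\omega_j|\le1/(2\sqrt n)$ and zero elsewhere. The probability density $|\psi|^2$ has spectrum in the unit ball and, by Plancherel's identity, second moment $\pi^2n^2$. Therefore, $F=|\psi|^2*u$ belongs to $\mathcal{B}$ and $\|u-F\|_\infty\le\pi n$.

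## III. Main results

Our first result covers all variance budgets that are much larger than $1/t$ and subexponential in $t$.

**Theorem 1:** Fix $n$, $m<L$, $R$, and $\sigma$. If $\ell=\ell_t\to\infty$ and $\ell_t/t\to0$, then

$$b_t(\ell)\;\sim\;c_n\,\frac{\gamma\sigma}{\sqrt{t\,\ell}}. \tag{6}$$

The lower bound holds even if the noise is Gaussian and $f$ is known up to a linear term. The upper bound needs only (2), and the algorithm that attains it also satisfies $\mathbb{E}\|z-x^\star\|^2\le V$.

The lower bound reflects a limit on resolution. As a function of the tilt $q$, the mean output cannot follow frequencies above $\Omega\approx\sqrt{t\ell}/\sigma$. The upper bound starts from the Kac–Rice identity, valid for smooth $f$ and a rapidly decaying kernel $k$,

$$\int x\,\Omega^nk\big(\Omega\nabla f(x)\big)\det\nabla^2f(x)\,dx=\int\xi(s/\Omega)\,k(s)\,ds .$$

The right-hand side smooths the unknown solution map, while the left integrand can be estimated without bias by queries near a single random point. This yields approximations of $\xi$ by convolution. To reach the *best* approximation in (5), we add a nonlinear correction that depends on the shape of $f$ near that point. The correction multiplies the variance only by a power of $\ell$.

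The next bound holds without any asymptotic restriction.

**Theorem 2:** For all $n\geq1$, $t\ge1$, and $\ell\ge0$,

$$b_t(\ell)\;\ge\;\frac{\gamma n}{1000}\,\min\left\{\frac{\sigma}{\sqrt{t\,(n+\ell)}},\;\frac{mR}{n+\ell}\right\}. \tag{7}$$

Comparing (6) with (7) and using Section II-C gives

$$n/1000\le c_n\le\pi n.$$

We can now quantify the cost of extending the guarantees of [1].

**Corollary 1:** Fix $n$, $m<L$, $R$, and $\sigma$, and measure expected error and variance in the worst case.

1. Under a constant variance budget $V>0$, the smallest expected error is asymptotic to $c_n\gamma\sigma/\sqrt{t\log t}$.
2. Expected error $O(1/t)$ requires variance at least $e^{ct}$, for some $c>0$ and all large $t$.
3. Expected error $O(\rho^t)$ with $0<\rho<1$ requires variance at least $\exp(c\rho^{-t})$, for some $c>0$ and all large $t$.
4. If $t\ge4n\sigma^2/(mR)^2$, then expected error at most $\gamma\sigma\sqrt{n/t}/2000$ requires variance at least $e^{3n}\gamma^2\sigma^2/t$.

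For $\kappa\ge2$ and large $t$, the quantity $\gamma\sigma\sqrt{n/t}$ has the order of the root-mean-square error of stochastic gradient descent. By item 4, pushing the expected error below this level by a sufficiently large constant factor already costs variance exponential in the dimension.

## IV. An example

The hard objectives in Theorems 1 and 2 depend on $t$ and have rapidly varying Hessians. Noise also limits the rate for a fixed analytic objective. Consider

$$f(x)=\tfrac12x^2+\eta\cos x-qx,\qquad \eta=\frac{\kappa-1}{\kappa+1}, \tag{8}$$

where only $q\in\mathbb{R}$ is unknown. Here, $m=1-\eta$, $L=1+\eta$, and the minimizer $\xi(q)$ solves Kepler's equation $x-\eta\sin x=q$. Let

$$\tau:=\operatorname{artanh}\sqrt{1-\eta^2}-\sqrt{1-\eta^2},\qquad \rho_\star:=e^{-2\tau^2/\sigma^2}.$$

**Proposition 1:** Consider (8) with independent standard Gaussian noise. Suppose that outputs $z^t$, computed from at most $t$ queries, satisfy

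$$|\mathbb{E}z^t-\xi(q)|\le C\rho^t(1+|q|),\qquad \operatorname{Var}(z^t)\le V_t\,(1+|q|)^2$$

for all $q$ and $t$, where $\rho<1$ and $V_t\le e^{o(t)}$. Then $\rho\ge\rho_\star$. Conversely, every $\rho\in(\rho_\star,1)$ is attainable with $V_t=O(1/t)$.

As $\kappa\to\infty$, we have $\tau\sim\frac83\kappa^{-3/2}$. In the setting of [1], $\sigma=1/\alpha=(\sqrt L+\sqrt m)^2/4\to1/2$, and the best settling time is

$$\frac1{1-\rho_\star}\;\sim\;\frac{9}{512}\,\kappa^3 .$$

For $\kappa=10^4$, the value used in [1], the settling time of the heavy-ball method on quadratics is about $50$. On (8), no algorithm with subexponential variance has a settling time below $10^{10}$.

## V. Concluding remarks

We have determined the asymptotic tradeoff between expected error and variance on $\mathcal{F}_m^L$, and shown that the guarantees for averaging on quadratics cannot be extended to this class. The results concern a fixed query budget; a bound on the expected number of queries permits much smaller bias [8]. The algorithm in Theorem 1 serves to establish sharpness and is not practical. It uses the horizon $t$, and one of its ingredients is obtained by compactness. Evaluating $c_n$ for $n\ge2$ and matching (7) uniformly in all parameters are left open.

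## Appendix

### A. Preliminaries

Replacing $f(x)$ by $f(\gamma\sigma x)/(\gamma\sigma^2)$ makes $\gamma=\sigma=1$, divides distances by $\gamma\sigma$, and turns $mR$ into $mR/\sigma$. We use this normalization in the proofs of Theorems 1 and 2, so that $V=e^\ell/t$.

Fix $f$ with $\xi(0)=0$, and run an algorithm on $f(x)-q^Tx$ with Gaussian noise. These instances are admissible for $\|q\|\le mR$. The vectors $\nabla f(x^j)-y^j=q-w^j$ are independent $\mathcal{N}(q,I)$. By induction over the queries, $z$ is a function, not depending on $q$, of these $t$ vectors and the random seed.

Let $M(q):=\mathbb{E}_qz$. For $\|q\|\le mR$, a change of measure gives

$$M(q+p)-M(q)=\mathbb{E}_q\big[(z-M(q))\Lambda_p\big],\qquad \Lambda_p:=\exp\Big(-p^T\textstyle\sum_{j=1}^tw^j-\tfrac t2p^Tp\Big). \tag{9}$$

Since $z$ is square integrable, the right-hand side is entire in $p\in\mathbb{C}^n$. Thus, $M$ has a unique entire extension, and this extension satisfies (9). For real $p$ and $p'$,

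$$\mathbb{E}[\Lambda_p\Lambda_{p'}]=e^{tp^Tp'},\qquad |\Lambda_{ip}|=e^{t\|p\|^2/2}. \tag{10}$$

### B. Proof of Theorem 1: lower bound

Let $\Omega:=\sqrt{t\ell}$ and $b>\liminf\Omega\, b_t(\ell)$. Along a subsequence, there are algorithms that satisfy (3) and have expected error at most $b/\Omega$. We show that $c_n\le b$.

Fix $u\in\mathcal{U}$, and choose $f$ with $\xi(q)=\bar\gamma q+u(\Omega q)/\Omega$. Define the entire map $F_t(s):=\Omega M(s/\Omega)-\bar\gamma s$. For real $s$ and $y$ with $\|s\|\le mR\Omega$ and $\|y\|\le\ell$, the error bound and (9)–(10) give

$$\|F_t(s)-u(s)\|\le b,\qquad \|F_t(s+iy)-F_t(s)\|\le\sqrt\ell\,e^{\ell}+\bar\gamma\ell. \tag{11}$$

Fix $\delta\in(0,1)$. For $s$ in a bounded subset of $\mathbb{R}^n$ and a real unit vector $\theta$, consider

$$\Phi(\zeta):=\frac{F_t(s+\zeta\theta)}{\zeta+i}\,\exp\!\big(i(1+2\delta)\zeta-\delta\zeta^2/\ell\big)$$

on the rectangle $|\operatorname{Re}\zeta|\le\ell\sqrt{2/\delta}$, $0\le\operatorname{Im}\zeta\le\ell$. Since $\ell=o(\Omega)$, (11) applies there for large $t$ and gives $\|F_t\|=O(\sqrt\ell e^\ell)$.

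The exponential factor has modulus at most $e^{-(1+\delta)\ell}$ on the top edge and at most $e^{-2\ell}$ on the vertical edges. Hence, $\Phi=o(1)$ on these three edges. On the bottom edge, the first inequality in (11) gives $\|\Phi\|\le\|s\|+b+1$. The maximum principle, applied at $\zeta=i\|y\|$ with $\theta=y/\|y\|$, yields for large $t$

$$\|F_t(s+iy)\|\le(\|s\|+b+1)(1+\|y\|)\,e^{(1+2\delta)\|y\|},\qquad\|y\|\le\ell.$$

By Montel's theorem, a subsequence of $F_t$ converges locally uniformly to an entire map $F$. The limit satisfies this bound on $\mathbb{C}^n$ for every $\delta>0$, and thus for $\delta=0$.

By the Paley–Wiener–Schwartz theorem [18, Thm. 7.3.1], an entire function bounded by a polynomial times $e^{\|y\|}$ has spectrum in the closed unit ball. Therefore, $F\in\mathcal{B}$, and (11) gives $\|F-u\|_\infty\le b$. Since $u$ was arbitrary, $c_n\le b$. ∎

### C. Proof of Theorem 1: upper bound

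Fix $\epsilon\in(0,1/10)$. Let $k$ be a real even Schwartz function such that $\hat k=1$ near the closed unit ball and $\hat k(\omega)=0$ for $\|\omega\|\ge1+\epsilon$. Then

$$\int k=1,\qquad\int s\,k(s)\,ds=0,\qquad\int k(s)F(a+s)\,ds=F(a)\quad\text{for }F\in\mathcal{B}. \tag{12}$$

For $u\in\mathcal{U}$, let $G_u$ be the inverse of $s\mapsto\bar\gamma s+u(s)$. By (4), it is $L$-Lipschitz. We first construct the nonlinear correction.

**Lemma 1:** There are points $a_1,\dots,a_D\in\mathbb{R}^n$ and a map $P\colon(\mathbb{R}^n)^D\to\mathbb{R}^n$, affine in each of its $D$ arguments, such that $\mathcal{P}(u):=P(G_u(a_1),\dots,G_u(a_D))$ satisfies

$$\Big\|\int k(s)\big[u(s)+\mathcal{P}(T_su)\big]ds\Big\|\le c_n+4\epsilon\qquad\text{for all }u\in\mathcal{U}. \tag{13}$$

*Proof:* By the Arzelà–Ascoli theorem, $\mathcal{U}$ is a compact metrizable space under locally uniform convergence. For $A>0$, cover it by finitely many open sets

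$$\{v:\ \max_{\|s\|\le2A}\|v(s)-v_j(s)\|<\epsilon\},$$

and let $\chi_j$ be a subordinate partition of unity. Choose $F_j\in\mathcal{B}$ with $\|F_j-v_j\|_\infty\le c_n+\epsilon$, and set

$$F_v:=\sum_j\chi_j(v)F_j\in\mathcal{B},\qquad E_v:=F_v-v,\qquad c':=c_n+2\epsilon.$$

Then $\|E_v(s)\|\le c'$ for $\|s\|\le2A$, and $\|E_v(s)\|\le c'+2\|s\|$ for all $s$.

Let $\psi$ be the uniform density on the ball of radius $A$, and define

$$\mathcal{E}(u):=\int\psi(a)E_{T_{-a}u}(a)\,da,\qquad I_u(s):=\int\psi(a)E_{T_{-a}u}(a+s)\,da.$$

The map $\mathcal{E}$ is continuous. For $v=T_{-a}u$, we have $v(a+s)-v(a)=u(s)$, and therefore

$$u(s)+E_v(a+s)=F_v(a+s)-v(a).$$

By (12), the integral of this expression against $k(s)$ equals $E_v(a)$. Averaging over $a$ gives $\|\int k\,(u+I_u)\|\le c'$.

Since $T_aT_s=T_{a+s}$, we also have $\mathcal{E}(T_su)=\int\psi(a+s)E_{T_{-a}u}(a+s)\,da$. Hence,

$$\|\mathcal{E}(T_su)-I_u(s)\|\le\begin{cases}c'\,\|\psi(\cdot+s)-\psi\|_{L^1},&\|s\|\le A,\\ 2c'+4\|s\|,&\|s\|>A.\end{cases}$$

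By dominated convergence, the integral of this bound against $|k|$ is at most $\epsilon$ for large $A$. Thus, $\mathcal{E}$ satisfies (13) with $c_n+3\epsilon$ on the right.

The coordinates of the maps $u\mapsto G_u(a)$ separate the points of $\mathcal{U}$. They are continuous because $\|G_u(a)-G_v(a)\|\le L\|(u-v)(G_v(a))\|$. By the Stone–Weierstrass theorem, a polynomial map in finitely many of these coordinates approximates $\mathcal{E}$ uniformly within $\epsilon/\|k\|_{L^1}$. Repeating the points $a_j$ makes this polynomial affine in each argument. ∎

We now construct the algorithm. All asymptotic estimates below are uniform over the objective and the noise law. Set

$$\mu:=(1-4\epsilon)t,\qquad\Omega:=\frac{\sqrt{(1-2\epsilon)\mu\ell}}{1+\epsilon},\qquad h:=\frac1{\Omega\ell}.$$

*Step 1: a pilot estimate.* Run stochastic gradient descent from the origin, with stepsizes $1/(m(j+2))$, $j\geq0$, and projection onto the ball of radius $R$. With $\Gamma:=(n+4L^2R^2)/m^2$, the mean-square errors obey

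$$\delta_{j+1}\le\frac{j}{j+2}\,\delta_j+\frac{\Gamma}{(j+2)^2}.$$

By induction, $\delta_j\le\Gamma/(j+1)$ for $j\ge1$. Perform $J:=\lceil6\ell\rceil$ runs of $\lfloor\epsilon t/J\rfloor$ steps. Given the earlier runs, each has mean-square error at most $v:=\Gamma/\lfloor\epsilon t/J\rfloor$.

Let $\hat x$ be the output whose smallest centered ball containing more than $J/2$ outputs has the least radius. If more than $J/2$ outputs lie within $a$ of $x^\star$, then $\|\hat x-x^\star\|\le3a$. For $a^2\ge v$, Markov's inequality and a union bound show that this condition fails with probability at most $2^J(v/a^2)^{J/2}$. Thus, with $r:=6e\sqrt v$,

$$\mathbb{P}\big(\|\hat x-x^\star\|>\lambda r\big)\le(e\lambda)^{-J},\qquad\lambda\ge1. \tag{14}$$

Note that $r=\Theta(\sqrt{\ell/t})\to0$ and $r\Omega=\Theta(\ell)$. In the estimates of Steps 2–4, we condition on the pilot runs and assume the event $\mathcal{G}:=\{\|\hat x-x^\star\|\le r\}$.

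*Step 2: smoothing.* Let $U\sim\mathcal{N}(0,I)$, and let $g$ be the gradient of $x\mapsto\mathbb{E}f(x+hU)$. This function is smooth and belongs to $\mathcal{F}_m^L$. Its minimizer $x_h$ satisfies

$$\|x_h-x^\star\|\le\|g(x^\star)\|/m\le\kappa h\sqrt n=o(1/\Omega).$$

A *sample at $x$* is the answer $Y$ to a query at $x+hU$, with a fresh $U$. Given the past, $\mathbb{E}Y=g(x)$, and Gaussian integration by parts gives $\mathbb{E}[YU^T]/h=\nabla g(x)$. If $\|x-x^\star\|\le5r$, then (2) and $r,h\to0$ imply

$$\mathbb{E}[YY^T]\preceq(1+o(1))I,\qquad\mathbb{E}\big[\|Y\|^2\|U\|^2\big]=O(1).$$

*Step 3: local estimates.* Draw $X$ uniformly from the ball $\mathsf{B}$ of radius $3r$ around $\hat x$. For large $t$, the points $X$ and $X+a_j/\Omega$ lie within $5r$ of $x^\star$. Compute the following quantities successively, from disjoint batches of samples.

(i) Column $j$ of a matrix $H$ is the average of $YU_j/h$ over $\lfloor\epsilon t/n\rfloor$ samples at $X$. Its conditional mean is column $j$ of $\nabla g(X)$, and its conditional second moment is $O(1+1/(th^2))=O(\ell^3)$.

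(ii) For $j\le D$, the vector $d_j$ is $\Omega$ times the difference between the averages of $\lfloor\epsilon t/(2D)\rfloor$ samples at $X+a_j/\Omega$ and at $X$. Its conditional mean is $\Omega(g(X+a_j/\Omega)-g(X))$, and its conditional second moment is $O(1+\Omega^2/t)=O(\ell)$.

(iii) Draw $\nu\sim\mathrm{Poisson}(\mu)$, take samples $Y_1,\dots,Y_\nu$ at $X$, and set

$$K:=\operatorname{Re}\,\frac1{(2\pi)^n}\int\hat k(\omega)\prod_{j=1}^\nu\Big(1+\frac{i\Omega\,\omega^TY_j}{\mu}\Big)d\omega.$$

Since $\mathbb{E}a^\nu=e^{\mu(a-1)}$, the product has conditional mean $e^{i\Omega\omega^Tg(X)}$. Its second absolute moment is at most $\exp((1+o(1))\Omega^2\|\omega\|^2/\mu)$. Hence, $K$ has conditional mean $k(\Omega g(X))$ and second moment at most $e^{(1-2\epsilon+o(1))\ell}$.

Define

$$Z:=\operatorname{vol}(\mathsf{B})\,\Omega^n\,K\,\det H\;\Big(X-\hat x+\frac{P(d_1,\dots,d_D)}{\Omega}\Big).$$

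The algorithm returns $z=\hat x+Z$ if $\nu\le(1-3\epsilon)t$ and $\|Z\|\le e^{2\ell}/\Omega$. Otherwise, it returns $z=\hat x$. When $\nu>(1-3\epsilon)t$, no queries are made in (iii), and we define $K$ through noise-free samples for the analysis only. The total number of queries is therefore at most $t$.

*Step 4: moments of $Z$.* The conditional means in Step 3 depend only on $X$, and the second-moment bounds are deterministic. Moreover, $Z$ is affine in $K$, in each $d_j$, and in each column of $H$. We may thus take expectations one factor at a time. Since $\operatorname{vol}(\mathsf{B})\Omega^n=O(\ell^n)$, for large $t$ we obtain

$$\mathbb{E}\|Z\|^2\le\Omega^{-2}\,\ell^{O(1)}e^{(1-2\epsilon+o(1))\ell}\le\Omega^{-2}e^{(1-\epsilon)\ell}. \tag{15}$$

By (4), the field $u(s):=\Omega(g^{-1}(s/\Omega)-x_h)-\bar\gamma s$ belongs to $\mathcal{U}$. For $s=\Omega g(x)$, we have

$$\bar\gamma s'+(T_su)(s')=\Omega\big(g^{-1}((s+s')/\Omega)-x\big),$$

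so that $G_{T_su}(a)=\Omega(g(x+a/\Omega)-g(x))$. The change of variables $s=\Omega g(x)$ now gives

$$\Omega\,\mathbb{E}Z=\int_{\Omega g(\mathsf{B})}k(s)\big[\Omega(x_h-\hat x)+\bar\gamma s+u(s)+\mathcal{P}(T_su)\big]ds.$$

Since $\|x_h-\hat x\|\le2r$ for large $t$, the domain contains the ball $\|s\|\le mr\Omega$, whose radius tends to infinity. Outside this ball, the bracket is $O(\|s\|)$. Extending the integral to $\mathbb{R}^n$ therefore changes it by $o(1)$. From (12), (13), and Step 2,

$$\|\hat x+\mathbb{E}Z-x^\star\|\le\big(c_n+4\epsilon+o(1)\big)/\Omega. \tag{16}$$

*Step 5: rare events.* The probability that $\nu>(1-3\epsilon)t$ is exponentially small in $t$, and thus at most $e^{-3\ell}$ for large $t$. On $\mathcal{G}$, (15) bounds the probability that $\|Z\|>e^{2\ell}/\Omega$ by $e^{-3\ell}$. By the Cauchy–Schwarz inequality, discarding $Z$ on these events changes the conditional mean by at most $\sqrt2\,e^{-\ell}/\Omega$.

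For the complement of $\mathcal{G}$, integrating (14) and using $\|z-\hat x\|\le e^{2\ell}/\Omega$ gives

$$\mathbb{E}\big[\|z-x^\star\|^2\,\mathbf{1}_{\mathcal{G}^c}\big]\le\big(4r^2+2e^{4\ell}/\Omega^2\big)e^{-6\ell}=o(\Omega^{-2}).$$

Together with (15) and (16), this yields the unconditional bounds

$$\mathbb{E}\|z-x^\star\|^2=O\big((\ell+e^{(1-\epsilon)\ell})/t\big),\qquad\|\mathbb{E}z-x^\star\|\le\big(c_n+4\epsilon+o(1)\big)/\Omega.$$

The first quantity is at most $V=e^\ell/t$ for large $t$. Hence,

$$\limsup_{t\to\infty}\sqrt{t\ell}\;b_t(\ell)\le\frac{(c_n+4\epsilon)(1+\epsilon)}{\sqrt{(1-2\epsilon)(1-4\epsilon)}},$$

and letting $\epsilon\to0$ completes the proof. ∎

### D. Proof of Theorem 2

Set

$$N:=n+\ell,\qquad a:=\min\{\sqrt{N/t},\,mR\},\qquad D:=\lceil12N\rceil,\qquad\Delta:=\frac{an}{14eN}.$$

A maximal $\Delta$-separated subset $\{q_j\}$ of the ball of radius $a$ has at least

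$$(a/\Delta)^n\ge\big(e(D+n)/n\big)^n>\binom{D+n}{n}$$

points. This exceeds the dimension of the space of polynomials of degree at most $D$. Hence, there are weights with $\sum_j|\nu_j|=1$ such that $\sum_j\nu_jp(q_j)=0$ for every such polynomial $p$.

Let $\phi(s):=s_1\max\{1-\|s\|^2,0\}^2$. This function is continuously differentiable, and $\nabla\phi(0)$ is the first coordinate vector $\mathbf{e}_1$. In the unit ball,

$$\nabla^2\phi(s)=-4(1-\|s\|^2)(\mathbf{e}_1s^T+s\mathbf{e}_1^T+s_1I)+8s_1ss^T$$

has norm at most $12\|s\|-4\|s\|^3\le8$. The summands of

$$\tilde u(q):=\frac{\Delta}{16}\sum_j\operatorname{sign}(\nu_j)\,\nabla\phi\big(2(q-q_j)/\Delta\big)$$

vanish outside disjoint open balls, so $u:=\tilde u-\tilde u(0)\in\mathcal{U}$. Choose $f$ with $\xi(q)=\bar\gamma q+u(q)$. Since the weights annihilate affine maps,

$$\Big\|\sum_j\nu_j\xi(q_j)\Big\|=\frac{\Delta}{16}\ge\frac{an}{609N}. \tag{17}$$

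On the other hand, (10) and $ta^2\le N$ give

$$\mathbb{E}\Big(\sum_j\nu_j\Lambda_{q_j}\Big)^2=\sum_{j,j'}\nu_j\nu_{j'}e^{tq_j^Tq_{j'}}\le\sum_{d>D}\frac{(ta^2)^d}{d!}\le ta^2\sum_{d\ge D}\frac{N^d}{d!}\le ta^2e^{e^2N-2D}.$$

We apply (9) at $q=0$, use $\sum_j\nu_j=0$ and $V\le e^N/t$, and invoke the Cauchy–Schwarz inequality. Since $N\ge1$, this gives

$$\Big\|\sum_j\nu_jM(q_j)\Big\|\le a\,e^{(1+e^2-24)N/2}\le a\,e^{-7.8N}\le\frac{an}{2440N}. \tag{18}$$

By (17) and (18), some $q_j$ satisfies $\|M(q_j)-\xi(q_j)\|\ge an/(1000N)$. Undoing the normalization gives (7). ∎

### E. Proof of Corollary 1

Item 1 is Theorem 1 with $\ell=\log t+O(1)$. For the other items, consider an algorithm with expected error at most $b$ and variance $V$. Let $\ell:=\max\{0,\log(tV/(\gamma\sigma)^2)\}$. Inequality (7) gives

$$n+\ell\ge\min\left\{\frac{(\gamma\sigma n)^2}{10^6\,t\,b^2},\;\frac{\gamma nmR}{10^3\,b}\right\}.$$

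For large $t$, the right-hand side is at least a positive multiple of $t$ in item 2 and of $\rho^{-t}$ in item 3. In item 4, it is at least $4n$. ∎

### F. Proof of Proposition 1

Bessel's solution of Kepler's equation is

$$\xi(q)=q+\sum_{j\ge1}a_j\sin jq,\qquad a_j=\frac2jJ_j(j\eta).$$

The Bessel functions satisfy $0<J_j(j\eta)\le e^{-\tau j}$ and $J_j(j\eta)=e^{-\tau j+o(j)}$ [19, Chs. VIII and XVII]. As in Appendix A, the data are equivalent to $t$ independent $\mathcal{N}(q,\sigma^2)$ samples.

Draw $q\sim\mathcal{N}(0,1)$. For integers $j,d\ge1$, we have $\mathbb{E}[q\sin dq]=de^{-d^2/2}>0$ and

$$\mathbb{E}[\sin jq\,\sin dq]=\tfrac12\big(e^{-(j-d)^2/2}-e^{-(j+d)^2/2}\big)>0.$$

Keeping only the term $j=d$ gives $\mathbb{E}[\xi(q)\sin dq]\ge a_d/3$.

Given the data and the seed, $q$ is Gaussian with variance $v=\sigma^2/(t+\sigma^2)$. The conditional mean of $\sin dq$ therefore has modulus at most $e^{-d^2v/2}$. Since the hypotheses imply $\mathbb{E}|z^t|\le e^{o(t)}$,

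$$a_d/3\le2C\rho^t+e^{o(t)-d^2v/2}.$$

Take $d=\lceil\theta t\rceil$ with $\theta>2\tau/\sigma^2$. The left-hand side is $e^{-\tau\theta t+o(t)}$, while the last term is $e^{-\theta^2\sigma^2t/2+o(t)}$ and is negligible. Thus, $\rho\ge e^{-\tau\theta}$, and letting $\theta\downarrow2\tau/\sigma^2$ gives $\rho\ge\rho_\star$.

For the converse, let $0<\theta<2\tau/\sigma^2$, let $\bar Y\sim\mathcal{N}(q,\sigma^2/t)$ be the sample mean, and set

$$z^t:=\bar Y+\sum_{1\le j\le\theta t}a_j\,e^{j^2\sigma^2/(2t)}\sin j\bar Y.$$

Its mean is the truncated Bessel series, so its expected error is $O(e^{-\tau\theta t})$. As a function of $\bar Y$, it has Lipschitz constant at most $1+2\sum_{j\ge1}e^{-(\tau-\theta\sigma^2/2)j}$, which is finite and independent of $t$. Its variance is therefore $O(1/t)$. Letting $\theta\uparrow2\tau/\sigma^2$ gives every $\rho\in(\rho_\star,1)$. ∎

## References

[1] S. Samuelson and M. R. Jovanović, "Tradeoffs between convergence speed and noise amplification in first-order optimization: the role of averaging," in *Proc. American Control Conference*, 2024.

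[2] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," *IEEE Trans. Automat. Control*, vol. 70, no. 2, pp. 889–904, 2025.

[3] B. Van Scoy and L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," 2021, arXiv:2109.05059.

[4] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, pp. 838–855, 1992.

[5] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, "Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification," *J. Mach. Learn. Res.*, vol. 18, 2018.

[6] S. M. R. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux, "Reducing the variance in online optimization by transporting past gradients," 2019, arXiv:1906.03532.

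[7] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

[8] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," 2021, arXiv:2106.09481.

[9] H. Doss and J. Sethuraman, "The price of bias reduction when there is no unbiased estimate," *Ann. Statist.*, vol. 17, 1989.

[10] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," 2020, arXiv:2006.00278.

[11] F. Zhou and P. Li, "A Fourier analytical approach to estimation of smooth functions in Gaussian shift model," 2019, arXiv:1911.02010.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models," 2018, arXiv:1810.02767.

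[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[15] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. R. Stat. Soc. B*, vol. 68, 2006.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] N. I. Akhiezer, *Theory of Approximation*. Ungar, 1956.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[19] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.
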